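\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ind}{\hspace*{5mm}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cT}{{\cal T}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{The minimax capital of hindsight logistic betting against probability forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumon, Li, Takemura and Takeuchi \cite{kltt} test a probability forecaster by betting on a
logistic model whose regressors are side information and the log odds of the forecast itself.
We ask how small the forecaster can keep the capital of the best such bet in hindsight, and we
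find the answer up to a factor $1+o(1)$. With $d$ parameters and $N$ rounds its logarithm is
$\frac{d-1}{2}\log N+\frac12\log\log N$ plus an explicit constant. Only parameters whose slope
on the log odds is below one contribute to the constant. For Platt scaling with arbitrary
intercept and slope in $[\beta_0,\beta_1]$, where $\beta_0<1\le\beta_1$, the minimax capital is
asymptotic to $\frac{1-\beta_0}{2}\sqrt{N\log N}$. For $\beta_0=1$ it equals $2$.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
defensive forecasting,
game-theoretic probability,
Jeffreys prior,
minimax regret,
Platt scaling,
second-guessing experts.

\section{Introduction}
\label{sec:intro}

This paper is about how well a probability forecaster can protect himself against a logistic
correction of his own forecasts. Forecaster announces a probability $p_n$ for a binary outcome
$x_n$, with side information $z_n\in\bbR^k$ at hand. Kumon, Li, Takemura and Takeuchi
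\cite{kltt} let Skeptic bet on the corrected probability $\hat p_n$ given by
\begin{equation}
\label{eq:model}
\log\frac{\hat p_n}{1-\hat p_n}=\beta\log\frac{p_n}{1-p_n}+\tau'z_n ,
\end{equation}
where a prime denotes transposition. Their benchmark is the {\em hindsight strategy}, which uses
the best value of the $d=k+1$ parameters. They show that Skeptic's betting ratio decreases in
$p_n$ when $\beta\le1$, and they find a hindsight slope near $1.5$ for the precipitation
forecasts of the Japan Meteorological Agency.

Part of a hindsight profit may be impossible for any forecaster to avoid. How large is this
part, and which slopes produce it? Let $W_N(\Theta)$ be the least bound that Forecaster can
guarantee on the hindsight capital after $N$ rounds, when the parameter ranges over $\Theta$.
Theorem \ref{thm:main} shows that
\begin{equation}
\label{eq:intro}
\log W_N(\Theta)=\frac{d-1}{2}\log\frac{N}{2\pi}+\frac12\log\frac{(d-1)\log N}{2\pi}
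+\log\int_{\Theta\cap\{\beta<1\}}j+o(1)
\end{equation}
for an explicit density $j$. Here $\Theta$ is any compact convex set which contains the identity
correction and makes the integral positive. The formula has two unusual features. One parameter
behaves as if the sample size were $\log N$. Also, slopes above one, which correct
underconfidence, contribute nothing.

For $z_n\equiv1$ the correction \eqref{eq:model} is Platt scaling \cite{platt}. With
$\tau\in\bbR$ and the range $0\le\beta\le2$ used for the agency in \cite{kltt}, we obtain
\[
W_N\sim\tfrac12\sqrt{N\log N}.
\]
The range $0\le\beta\le1$ gives the same asymptotic value, while $1\le\beta\le2$ gives $W_N=2$.

The quantity $\log W_N$ is a minimax regret under logarithmic loss. For experts who ignore
$p_n$, such regrets are given by the Shtarkov sum \cite{shtarkov}, and expansions up to $o(1)$
are classical (\cite{rissanen96}, \cite{xie-barron}; see \cite{jss} for logistic regression).
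Our experts depend on $p_n$, so their Shtarkov sum depends on Forecaster's strategy. Vovk
\cite{vovk07} and Chernov et al.\ \cite{ckzv} call such experts second-guessing, and compete
with countable pools of them by defensive forecasting \cite{vts}. General reductions for regret
against transformations of one's own moves are given in \cite{farina-perdomo}. For Platt
scaling, defending against a smooth prior leads to a bound of order about $N$, and the subfamily
$\beta=0$ gives the lower bound $(1+o(1))\sqrt{\pi N/2}$. Online Platt scaling
\cite{gupta-ramdas} is a different problem, since it corrects the forecasts of a separate base
model. The lower bounds for smooth calibration in \cite{qiao-zheng} and \cite{ji-gu} use, as we
do, tests that decrease in the forecast, but concern a linear statistic. Information of order
$\log N$ in one direction is familiar from adaptive regression (\cite{lai-robbins},
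\cite{lai-wei}). Our contribution is the full expansion \eqref{eq:intro}, in particular its
second term, its constant, and the absence of slopes above one.

Section \ref{sec:formulation} sets up the game and collects elementary facts. Section
\ref{sec:strategy} constructs a strategy of Forecaster. Section \ref{sec:main} analyzes it and
proves the matching lower bound. Section \ref{sec:examples} treats Platt scaling and logarithmic
pooling, and Section \ref{sec:summary} discusses what remains open.

\section{Formulation of the game and preliminary results}
\label{sec:formulation}

Let $Z$ be a compact subset of the unit ball of $\bbR^k$ which spans $\bbR^k$, where $k\ge1$. We
use the following protocol, in the style of \cite{shafer-vovk}.

\begin{quote}
{\sc Binary Forecasting With Horizon $N$}\\
\textbf{Protocol}:\\
\ind $\cK_0:=1$.\\
\ind FOR $n=1,\dots,N$:\\
\ind\ind Reality announces $z_n\in Z$.\\
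\ind\ind Forecaster announces $p_n\in(0,1)$.\\
\ind\ind Skeptic announces $M_n\in\bbR$.\\
\ind\ind Reality announces $x_n\in\{0,1\}$.\\
\ind\ind $\cK_n:=\cK_{n-1}+M_n(x_n-p_n)$.
\end{quote}

Let $\psi(t)=\log(1+e^t)$. Its first two derivatives are $\sigma(t)=1/(1+e^{-t})$ and
$v(t)=\sigma(t)(1-\sigma(t))$. Put
\[
\ell_n=\log\frac{p_n}{1-p_n},\qquad \gamma=1-\beta,\qquad
\theta=(\tau,\gamma)\in\bbR^d,\qquad c_n=(z_n,-\ell_n).
\]
When $\theta$ is understood we write
\[
y_n=\theta'c_n,\qquad \hat\ell_n=\ell_n+y_n,\qquad \hat p_n=\sigma(\hat\ell_n),\qquad
w_n=v(\hat\ell_n).
\]
This is the model \eqref{eq:model}, and $\theta=0$ is the identity correction. For
$\gamma\ne0$ we put $\mu=\tau/\gamma$. Then $y_n=\gamma(\mu'z_n-\ell_n)$, so $\mu'z_n$ is the
fixed point of the correction.

A Kelly bettor with log odds $\ell_n+y$ announces $M_n=\cK_{n-1}\nu(\ell_n,y)$, where
\[
\nu(\ell,y)=\frac{\sigma(\ell+y)-\sigma(\ell)}{v(\ell)}.
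\]
For $y=y_n$ his capital is multiplied by $\hat p_n/p_n$ if $x_n=1$ and by
$(1-\hat p_n)/(1-p_n)$ if $x_n=0$. The resulting capital $\cK_n^\theta$ satisfies
\[
u_n(\theta):=\log\cK_n^\theta=\sum_{i=1}^n\{x_iy_i-\psi(\ell_i+y_i)+\psi(\ell_i)\},
\]
which is concave in $\theta$ and vanishes at $0$. We study
\[
W_N(\Theta)=\inf\ \sup_{z_1,x_1,\dots,z_N,x_N}\ \sup_{\theta\in\Theta}\cK_N^\theta ,
\]
where the infimum is over all strategies $(z_1,x_1,\dots,z_n)\mapsto p_n$ of Forecaster.

The Kullback--Leibler divergence and twice the Bhattacharyya distance between Bernoulli laws
with log odds $t$ and $t+h$ are
\begin{align*}
D(t,t+h)&=\psi(t+h)-\psi(t)-h\sigma(t),\\
\Delta(t,t+h)&=\psi(t)+\psi(t+h)-2\psi(t+h/2).
\end{align*}
Note that $\Delta$ is symmetric. Direct substitution gives, round by round,
\begin{align}
u_n(\theta+h)&=u_n(\theta)+h'\nabla u_n(\theta)-\sum_{i\le n}D(\hat\ell_i,\hat\ell_i+h'c_i),
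\label{eq:taylor}\\
2u_n(\theta/2)&=u_n(\theta)+\sum_{i\le n}\Delta(\ell_i,\hat\ell_i).
\label{eq:half}
\end{align}
As in \cite{bach} and \cite{kltt}, we use the inequality $v(t+h)\le e^{|h|}v(t)$. Integrating
it, and noting that $D$ and $\Delta$ increase as $h$ moves away from $0$, we get
\begin{gather}
\tfrac12e^{-|h|}v(t)h^2\le D(t,t+h)\le\tfrac12e^{|h|}v(t)h^2,
\label{eq:quad}\\
\min\{D(t,t+h),\Delta(t,t+h)\}\ge v(t)\min(h^2,1)/(4e),
\label{eq:low}\\
1-e^{-|y|}\le|\nu(\ell,y)|\le e^{|y|}-1 .
\label{eq:nu}
\end{gather}
Moreover $\nu(\ell,y)$ has the sign of $y$.

To define the density in \eqref{eq:intro}, let
\begin{equation}
\label{eq:J}
J(\mu)=\max_\xi\Big(\det\int v(\mu'z)zz'\,\xi(dz)\Big)^{1/2},
\end{equation}
where $\xi$ ranges over probability measures on $Z$. A maximizer is a locally optimal design
(cf.\ \cite{chernoff}). We have $0<J(\mu+t)\le e^{k|t|/2}J(\mu)$. The matrix in \eqref{eq:J} has
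all eigenvalues at most $1$, and one at most $|\mu|^{-2}$ because $t^2v(t)\le1$. Hence
$J(\mu)\le\min(1,1/|\mu|)$. Put
\[
j(\theta)=\begin{cases}J(\tau/\gamma)/\gamma&\text{if }\gamma>0,\\ 0&\text{if }\gamma\le0,\end{cases}
\qquad\qquad
A_N=\Big(\frac N{2\pi}\Big)^{k/2}\Big(\frac{k\log N}{2\pi}\Big)^{1/2}.
\]
Since $j(\theta)\le\sqrt2/|\theta|$ and $d\ge2$, the function $j$ is locally integrable.

In what follows $N$ is large. The letter $C$ denotes constants that may change from place to
place and do not depend on $N$ or on the path. Terms $o(1)$ are uniform over paths.

\section{Defensive forecasting strategy}
\label{sec:strategy}

Fix a closed convex set $\Theta\ni0$ on which $|\gamma|\le b$, where $b\ge1$. Fix
$\eta\in(0,1)$, let $\Theta^\eta$ be the closed $\eta$-neighborhood of $(1+\eta)\Theta$, and
assume that
\[
m=\int_{\Theta^\eta}j(\theta)\,d\theta
\]
is finite. It is always positive. We use the scales
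\[
\Lambda=\log N,\qquad \lambda=(\log\Lambda)^2,\qquad \delta=e^{-\lambda},\qquad
\zeta=\delta^{d+1}.
\]
Thus $\delta$ is smaller than every fixed power of $1/\Lambda$, but $\delta=N^{-o(1)}$. Let
$\Omega=\{\theta:|\tau|\le\Lambda^2,\ |\gamma|\le b\}$.

Forecaster defends against a sum of four kinds of capital processes. The first two are Bayesian
logistic strategies. Their prior densities vanish outside $3\Omega$, and on $3\Omega$ they are
\[
\phi(\theta)=\frac{j(\theta)}{m}1_{\Theta^\eta}(\theta),\qquad
\rho(\theta)=\frac{1}{\Lambda^3(|\gamma|+1/N)(|\theta|+1/N)^k}.
\]
We have $\int\phi\le1$, $\int\rho=O(1/\Lambda)$, and $\rho\ge\Lambda^{-C}$ on $3\Omega$.

For the other two, take a grid of cubes of side $\delta$ and keep the cubes $U$ contained in
$2\Omega$. The process $X_n^U=\int_U\cK_n^\theta d\theta$ is the capital of the Kelly bettor whose
probability is the posterior mean of $\hat p_n$ over $U$. Let $\bar\ell_n$ be his log odds. Let
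$T$ be the first $n$ with $X_n^U\le\zeta^3$, with $T=\infty$ if there is none.
\begin{itemize}
\item $G^U$ starts at $1$. In rounds $n\le T$ it is the Kelly bettor with log odds
$(\ell_n+\bar\ell_n)/2$, and afterwards it does not bet.
\item $Y_n^U=1+\zeta^{-3}(X_n^U-X^U_{\min(n,T)})$. It bets only after $T$, and
$Y_n^U\ge\zeta^{-3}X_n^U$ for $n\ge T$.
\end{itemize}
The ingredients have known origins. Small additions to a Jeffreys-type prior are used in
\cite{xie-barron}, priors singular at the null in \cite{robbins}, and the half-way bet in
\cite{vovk09}. Buying a martingale after it has fallen is Doob's upcrossing device.

The total capital is the non-negative process
\[
\cL_n=\int\cK_n^\theta\{\phi(\theta)+\rho(\theta)\}d\theta+\zeta\sum_U(G_n^U+Y_n^U).
\]
Given the past and $z_n$, we can write $\cL_n-\cL_{n-1}=M_n(\ell_n)(x_n-p_n)$ with a continuous
function $M_n$. Forecaster chooses
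\begin{equation}
\label{eq:rule}
\ell_n=\max\{\ell\in[-2\Lambda,2\Lambda]:M_n(\ell)\ge0\},
\end{equation}
and $\ell_n=-2\Lambda$ if this set is empty. In ordinary defensive forecasting any zero of $M_n$
would do. Taking the largest one is what removes the slopes above one.

\begin{lemma}
\label{lem:defensive}
Under \eqref{eq:rule}, on every path and for all $n\le N$, we have $\cL_n\le1+o(1)$ and
$X_n^U\le\Lambda^C$. Furthermore
\begin{equation}
\label{eq:bet}
M_n(\ell)=\int_{3\Omega}\omega(\theta)\,\cK_{n-1}^\theta\,\nu(\ell,\tau'z_n-\gamma\ell)\,d\theta ,
\end{equation}
where the weight $\omega$, which may depend on the past, $z_n$ and $\ell$, satisfies
\[
\int_{3\Omega}\omega\le N^{o(1)},\qquad N^{-o(1)}\le\omega(\theta)\le N^{o(1)}|\gamma|^{-d}.
\]
\end{lemma}

\begin{proof}
There are at most $\Lambda^C\delta^{-d}$ cubes, so $\cL_0\le1+o(1)$. The capital can increase
only if $(\ell_n,x_n)$ is $(2\Lambda,1)$ or $(-2\Lambda,0)$. By non-negativity it then grows at
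most by the reciprocal of the forecast probability of $x_n$, which is $1+N^{-2}$. This bounds
$\cL_n$. The bound on $X_n^U$ follows from $\rho\ge\Lambda^{-C}$.

For $n\le T$ the betting ratio of $G^U$ is that of $X^U$ times a number in $[0,1]$. Since
$\zeta G_{n-1}^U\le2$ and $X_{n-1}^U>\zeta^3$, the process $\zeta G^U$ contributes a weight
between $0$ and $2\zeta^{-3}$ on $U$. For $n>T$ the process $\zeta Y^U$ contributes the weight
$\zeta^{-2}$. Hence \eqref{eq:bet} holds with $\phi+\rho\le\omega\le\phi+\rho+2\zeta^{-3}$.
\end{proof}

\section{Minimax capital of the hindsight strategy}
\label{sec:main}

We now state the main result.

\begin{theorem}
\label{thm:main}
For every compact convex set $\Theta\subset\bbR^d$ containing the origin,
\[
\lim_{N\to\infty}\frac{W_N(\Theta)}{A_N}=\int_\Theta j(\theta)\,d\theta .
\]
\end{theorem}

The upper bound comes from the next proposition, which does not need compactness. We prove it in
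Sections \ref{subsec:local}--\ref{subsec:above}. The lower bound is proved in Section
\ref{subsec:lower}.

\begin{proposition}
\label{prop:upper}
In the setting of Section \ref{sec:strategy}, fix $a\ge0$. For all large $N$, the strategy
\eqref{eq:rule} guarantees for every $\theta\in\Theta\cap\Omega$ that
\[
\cK_N^\theta\le\begin{cases}(1+\eta)mA_N&\text{if }\beta<1,\\
N^{k/2}(\log N)^{-a}&\text{if }\beta\ge1.\end{cases}
\]
\end{proposition}

\subsection{Locating a profitable parameter}
\label{subsec:local}

We begin with a rough bound, valid for all $\theta\in2\Omega$ and $n\le N$. Let
$F=\sum_{i\le n}w_ic_ic_i'$, and let $R$ be a diagonal matrix with diagonal entries in
$(0,1/(3\Lambda)]$. Since $|c_i|\le3\Lambda$, we have $|h'c_i|\le1$ on the ellipsoid
$h'(R^{-2}+F)h\le1$. On the half of it where $h'\nabla u_n(\theta)\ge0$, \eqref{eq:taylor} and
\eqref{eq:quad} give $u_n(\theta+h)\ge u_n(\theta)-e/2$. Therefore
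\begin{equation}
\label{eq:ellipsoid}
\int_{|R^{-1}h|\le1}\cK_n^{\theta+h}dh\ge\frac{\cK_n^\theta\,\det R}{C\det(I+RFR)^{1/2}} .
\end{equation}
Choose $R=\operatorname{diag}(r,\dots,r,r_0)$ with $r=(|\theta|+1/N)\Lambda^{-4}$ and
$r_0=(|\gamma|+1/N)\Lambda^{-4}$. On the domain of integration
$\rho(\theta+h)\ge\Lambda^{-C}/\det R$. Since $\cL_n\le2$, we get
\begin{equation}
\label{eq:rough}
\cK_n^\theta\le\Lambda^C\det(I+RFR)^{1/2}\le\Lambda^C(1+N|\theta|^2)^{d/2}.
\end{equation}

Suppose now that Proposition \ref{prop:upper} fails on some path for some parameter, and let $W$
be the violated bound. On the segment from the origin to that parameter, let $\theta$ be the
first point with $\cK_N^\theta=W$. {\em This path and this $\theta$ are fixed until the end of
Section \ref{subsec:above}.} We have $\theta\in\Theta\cap\Omega$, the sign of $\gamma$ is
unchanged, and $\theta'\nabla u_N(\theta)\ge0$. So \eqref{eq:taylor} with $h=-\theta$ gives
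\begin{equation}
\label{eq:budget}
\sum_{i\le N}D(\hat\ell_i,\ell_i)\le\log W=(k/2+o(1))\Lambda .
\end{equation}
By \eqref{eq:low}, $\sum w_i\min(y_i^2,1)\le C\Lambda$. Let
\[
\cI=\{i\le N:|y_i|\le N^{-1/4},\ |\ell_i|\le\Lambda\}.
\]
Since $|y_i|\le\Lambda^C$, and since $w_i\le e/N$ when $|y_i|\le1$ and $|\ell_i|>\Lambda$, we have
\begin{equation}
\label{eq:outside}
\sum_{i\le N}w_iy_i^2\le\Lambda^C,\qquad \sum_{i\notin\cI}w_i\le C\Lambda\sqrt N .
\end{equation}

\begin{lemma}
\label{lem:local}
Let $H=\sum_{i\le N}w_iz_iz_i'$. Then $H\succeq N\Lambda^{-C}I$ and $|\gamma|\ge\Lambda^{-C}$.
Moreover some cube $U$ within distance $\delta$ of $\theta$ has $X_n^U>\zeta^3$ for all $n\le N$.
\end{lemma}

\begin{proof}
Take $n=N$ above. By the Schur complement formula,
\[
\det(I+RFR)=\det(I+r^2H)\cdot\min\{f'(I+RFR)f:\ f\in\bbR^d,\ f_d=1\}.
\]
The minimum is at most $\Lambda^C$. If $|\gamma|<1/N$, this is seen by taking $f=(0,\dots,0,1)$.
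Otherwise take $f=(r_0/\gamma)R^{-1}\theta$, for which $|f|^2\le5$ and
$f'RFRf\le\sum w_iy_i^2$. Hence \eqref{eq:rough} gives
\[
N^{k/2}\Lambda^{-a}\le W\le\Lambda^C\det(I+r^2H)^{1/2}.
\]
As $r\le1$ and $H\preceq NI$, every eigenvalue of $r^2H$ is at least $N\Lambda^{-C}$. Thus
$H\succeq N\Lambda^{-C}I$ and $|\theta|\ge\Lambda^{-C}$. From $\tau'z_i=y_i+\gamma\ell_i$ we get
$\tau'H\tau\le\Lambda^C+2\gamma^2N\Lambda^2$. Hence $|\theta|\le\Lambda^C(|\gamma|+N^{-1/2})$,
and so $|\gamma|\ge\Lambda^{-C}$.

It follows that $r\ge r_0\ge\delta$, and therefore
$\det(I+\delta^2F)\le\det(I+RFR)\le\Lambda^CN^k$. By \eqref{eq:ellipsoid} with $\delta I$ in
place of $R$, the integral of $\cK_N$ over the ball of radius $\delta$ around $\theta$ is at
least $\Lambda^{-C}\delta^d$. At most $3^d$ cubes cover this ball, so one of them has
$X_N^U\ge\zeta$. If $T\le N$ for this cube, then $\cL_N\ge\zeta Y_N^U\ge1/\zeta$, contrary to
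Lemma \ref{lem:defensive}.
\end{proof}

In particular $\gamma\ne0$. We fix the cube $U$ of the lemma and treat the two signs of $\gamma$
separately.

\subsection{Laplace method for slopes below one}
\label{subsec:below}

Let $\gamma>0$, so that $W=(1+\eta)mA_N$. We first need sharp bounds on the curvature of $u_N$,
along the ray through $\theta$ and across it. Put $\tilde w_i=w_ie^{|y_i|/\lambda}$ and
$\tilde H=\sum\tilde w_iz_iz_i'$.

\begin{lemma}
\label{lem:curvature}
$\sum\tilde w_iy_i^2\le(k+o(1))\Lambda$ and $\det\tilde H\le(1+o(1))N^kJ(\mu)^2$.
\end{lemma}

\begin{proof}
Call round $i$ {\em far} if $|y_i|>1/\lambda$. We show that far rounds are negligible. The
process $G^U$ never stops, so the computation behind \eqref{eq:half} gives
\[
(G_N^U)^2=\frac{X_N^U}{X_0^U}\exp\sum_{i\le N}\Delta(\ell_i,\bar\ell_i).
\]
Since $G_N^U\le2/\zeta$ and $X_N^U/X_0^U\ge\zeta^3$, the sum is at most $C\lambda$. Also
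$|\bar\ell_i-\hat\ell_i|\le C\delta\Lambda\le1/(2\lambda)$. By \eqref{eq:low} and the symmetry
of $\Delta$,
\[
\sum_{i\text{ far}}\{w_i+v(\ell_i)\}\le C\lambda^3 .
\]

Let $B_i$ be the larger of the two values of $X_i^U/X_{i-1}^U$ for $x_i=0,1$. Lemma
\ref{lem:defensive} holds for both outcomes, so $B_i\le\Lambda^C\zeta^{-3}$. The product of the
two values is $v(\bar\ell_i)/v(\ell_i)=B_i^2e^{-|\bar\ell_i-\ell_i|}$. Hence
$w_i\le e^{C_1\lambda-|y_i|}v(\ell_i)$ for a constant $C_1$. For $|y_i|>2C_1\lambda$ this gives
$\tilde w_i(1+y_i^2)\le Cv(\ell_i)$. For $|y_i|\le2C_1\lambda$ we have directly
$\tilde w_i(1+y_i^2)\le C\lambda^2w_i$. Therefore
\begin{equation}
\label{eq:far}
\sum_{i\text{ far}}\tilde w_i(1+y_i^2)\le C\lambda^5=o(\Lambda).
\end{equation}
In the other rounds $\tilde w_iy_i^2\le2e^{2/\lambda}D(\hat\ell_i,\ell_i)$ by \eqref{eq:quad}.
The first claim now follows from \eqref{eq:budget}.

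For $i\in\cI$ we have $\hat\ell_i-\mu'z_i=-\beta y_i/\gamma=o(1)$. By \eqref{eq:outside} and
\eqref{eq:far},
\[
\tilde H\preceq(1+o(1))\sum_{i\le N}v(\mu'z_i)z_iz_i'+C\Lambda\sqrt N\,I .
\]
The last term is at most $o(1)\tilde H$, because $\tilde H\succeq H\succeq N\Lambda^{-C}I$. The
second claim follows from \eqref{eq:J}.
\end{proof}

Consider $h=s\theta+(t,0)$ with $|s|\le1/\lambda$, $t\in\bbR^k$ and $|t|\le N^{-1/4}$. Then
$dh=\gamma\,ds\,dt$ and $h'c_i=sy_i+t'z_i$. The point $\theta+h$ lies in
$\Theta^\eta\cap3\Omega$, and its value of $\mu$ differs from that of $\theta$ by $o(1)$. Hence
$\phi(\theta+h)=(1+o(1))J(\mu)/(\gamma m)$. By \eqref{eq:taylor} and \eqref{eq:quad},
\[
u_N(\theta+h)\ge\log W+h'\nabla u_N(\theta)-\tfrac12e^{|t|}\sum\tilde w_i(sy_i+t'z_i)^2 .
\]
Average over the four points $(\pm s,\pm t)$ and apply Jensen's inequality. This removes the
linear term and the cross term, and leaves
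\begin{align*}
\cL_N&\ge(1-o(1))\frac{WJ(\mu)}{m}\iint
\exp\Big\{-\frac{1+o(1)}2\big(k\Lambda s^2+t'\tilde Ht\big)\Big\}\,ds\,dt\\
&\ge(1-o(1))\frac{W}{mA_N}=1+\eta-o(1).
\end{align*}
Here we used Lemma \ref{lem:curvature}. Truncating the Gaussian integrals costs a factor
$1-o(1)$, since $\Lambda/\lambda^2\to\infty$ and $\tilde H\succeq N\Lambda^{-C}I$. This
contradicts Lemma \ref{lem:defensive}.

\subsection{Exclusion of slopes above one}
\label{subsec:above}

Let $\gamma<0$. We show that Forecaster would have left the fixed point of the correction before
so much information had built up there. Let $n$ be the last round in $\cI$, and put
$\ell^*=\ell_n+1\le2\Lambda$ and $c^*=(z_n,-\ell^*)$. We prove that $M_n(\ell^*)>0$, which
contradicts \eqref{eq:rule}. Denote the variable of integration in \eqref{eq:bet} by $\vartheta$
and its last coordinate by $\gamma_\vartheta$. The integrand has the sign of $\vartheta'c^*$.

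We have $\theta'c^*=y_n+|\gamma|\in[|\gamma|/2,2|\gamma|]$. Hence $\vartheta'c^*\ge|\gamma|/4$
on $U$. By \eqref{eq:nu} and Lemma \ref{lem:local}, the cube $U$ contributes at least
$N^{-o(1)}$ to $M_n(\ell^*)$. It remains to bound the negative contributions.

Let $\cT=\{\vartheta\in3\Omega:\cK_{n-1}^\vartheta\ge N^{-2}\}$. Since
$|\nu(\ell^*,\cdot)|\le1/v(\ell^*)\le CN$, the complement of $\cT$ contributes at most
$N^{-1+o(1)}$ in absolute value.

We next show that $\cT$ lies in a thin tube around the line through $\theta$. For
$\vartheta\in\cT$, \eqref{eq:half} and \eqref{eq:rough} give
$\sum_{i<n}\Delta(\ell_i,\ell_i+\vartheta'c_i)\le C\Lambda$. On $\cI$ we have
$w_i\le2v(\ell_i)$, so by \eqref{eq:low}
\[
\sum_{i\in\cI,\,i<n}w_i(\vartheta'c_i)^2\le\Lambda^C .
\]
Write $\vartheta=s\theta+(t,0)$ with $s=\gamma_\vartheta/\gamma$. Then $|s|\le\Lambda^C$ and
$t'z_i=\vartheta'c_i-sy_i$. By \eqref{eq:outside} and Lemma \ref{lem:local},
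\[
N\Lambda^{-C}|t|^2\le\sum_{i\in\cI,\,i<n}w_i(t'z_i)^2\le\Lambda^C .
\]
Thus $|t|\le\Lambda^CN^{-1/2}$ on $\cT$, and $\vol\cT\le\Lambda^CN^{-k/2}$.

If $\vartheta\in\cT$ and $\vartheta'c^*=0$, then $s\,\theta'c^*=-t'z_n$, and so
$|\vartheta|\le\Lambda^CN^{-1/2}$. By \eqref{eq:rough} there is a constant $C_2$ such that
$\cK_{n-1}^\vartheta\le\Lambda^{C_2}$ at all points of $3\Omega$ on the hyperplane
$\vartheta'c^*=0$. On the other hand, $X_{n-1}^U>\zeta^3$ and the bound on $\vol\cT$ show that
some point of $U$ has capital at least $N^{k/2-o(1)}$ at time $n-1$. This point is on the
positive side of the hyperplane. By concavity of $u_{n-1}$, we conclude that
$\cK_{n-1}^\vartheta\le\Lambda^{C_2}$ throughout the negative side in $3\Omega$.

On $\cT$ we have $|\vartheta'c^*|\le2|\gamma_\vartheta|+|t|\le C$. By \eqref{eq:nu}, the negative
contribution of $\cT$ is therefore at most
\[
\Lambda^C\int_\cT\omega(\vartheta)\big(|\gamma_\vartheta|+N^{-1/2}\big)\,d\vartheta
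\]
in absolute value. The part where $|\gamma_\vartheta|\le N^{-1/8}$ is at most $N^{-1/8+o(1)}$,
by the bound on $\int\omega$. The rest is at most $N^{d/8-k/2+o(1)}\le N^{-1/4+o(1)}$, by the
pointwise bound on $\omega$. Hence $M_n(\ell^*)>0$. This proves Proposition \ref{prop:upper}.

\subsection{Lower bound for an arbitrary Forecaster}
\label{subsec:lower}

\begin{proposition}
\label{prop:lower}
Let $\Theta_1\subset\{\gamma>0\}$ be compact and convex with non-empty interior. Then
$\liminf_NW_N(\Theta_1)/A_N\ge\int_{\Theta_1}j(\theta)\,d\theta$.
\end{proposition}

We first dispose of extreme forecasts. Let $L=1+\max_{\Theta_1}|\mu|$.

\begin{lemma}
\label{lem:tame}
Suppose that a strategy with a large horizon $N$ guarantees $\max_{\Theta_1}\cK_N^\theta\le W$.
Then the same bound can be guaranteed at horizon $N-\lceil\sqrt N\rceil$ by a strategy with
$|\ell_n|\le L$ for all $n$.
\end{lemma}

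\begin{proof}
The given strategy guarantees the bound at all $n\le N$, because Reality can keep any one
$\cK_n^\theta$ from decreasing. If $|\ell_n|>L$ and the outcome is the one forecast to be less
likely, then every $u_n(\theta)$, $\theta\in\Theta_1$, increases by at least
$\kappa=\psi(0)-\psi(-\min_{\Theta_1}\gamma)>0$.

The new strategy simulates the given one. Whenever the simulation proposes $|\ell|>L$, it feeds
the simulation the less likely outcome in a fictitious round, and asks again with the same $z$.
Other proposals are announced. After $f\le\lceil\sqrt N\rceil$ fictitious rounds, every real
capital is at most $We^{-\kappa f}$.

If $f$ reaches $\lceil\sqrt N\rceil$, the new strategy starts afresh and defends against the
uniform prior on $\Theta_1$. The bet of this prior is positive at $-L$ and negative at $L$, so a
forecast in $[-L,L]$ keeps its capital constant. The further log capital is $CN$-Lipschitz in
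$\theta$. Integrating over $\theta+(\Theta_1-\theta)/N$ shows that each capital grows by a
further factor of at most $CN^d\le e^{\kappa\sqrt N}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Proposition \ref{prop:upper}, applied to the convex hull of $\Theta_1\cup\{0\}$, gives
$W_N(\Theta_1)\le CA_N$. Also $A_{N-\lceil\sqrt N\rceil}\sim A_N$. By Lemma \ref{lem:tame} it is
therefore enough to consider a strategy with $|\ell_n|\le L$ which guarantees a bound
$W\le CA_N$, and to show that $W\ge(1-o(1))A_N\int_{\Theta_1}j$. All $y_i$ and $\hat\ell_i$ are
now bounded. Hence $D_i:=D(\hat\ell_i,\ell_i)$, $y_i^2$ and $(\ell_i-\mu'z_i)^2$ agree up to
constant factors.

\medskip\noindent{\it Reality's moves.}
In the first $n_0=\lfloor N/\Lambda\rfloor$ rounds Reality cycles through a basis of $\bbR^k$ in
$Z$. Let $\tilde\mu$ be the least squares coefficient of $\ell_i$ on $z_i$ in these rounds.
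Afterwards she follows, with rounded frequencies, a maximizer in \eqref{eq:J} for $\tilde\mu$.
By Carath\'eodory's theorem it can be taken to have at most $k^2+1$ support points. All moves
are now functions of the preceding outcomes.

Let $P(x)=\prod p_i^{x_i}(1-p_i)^{1-x_i}$ for $x\in\{0,1\}^N$. Then $Q_\theta=\cK_N^\theta P$ is
the law with conditional probabilities $\hat p_i$. Draw $\theta$ uniformly from $\Theta_1$ and
$x$ from $Q_\theta$. The symbols $E$, $O_P$ and $o_P$ refer to this joint law. As in Shtarkov's
bound,
\begin{equation}
\label{eq:shtarkov}
W\ge\sum_xP(x)\max_{\vartheta\in\Theta_1}\cK_N^\vartheta
=\vol(\Theta_1)\,E\,\frac{\max_{\Theta_1}\cK_N^\vartheta}{\int_{\Theta_1}\cK_N^\vartheta d\vartheta}.
\end{equation}

\medskip\noindent{\it Forecaster must learn $\mu$ at the efficient rate.}
We have
\begin{equation}
\label{eq:ED}
E\sum_{i\le N}D_i=Eu_N(\theta)\le\log W\le\tfrac k2\Lambda+O(\log\Lambda).
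\end{equation}
Hence $E\sum y_i^2\le C\Lambda$ and $E|\tilde\mu-\mu|^2\le C\Lambda/n_0$.

We now adapt Rissanen's lower bound \cite{rissanen84}. Let $\mu_0$ be $\mu$ rounded to a grid of
mesh $1/\Lambda$, and let
\[
\cG=\{i\le n_0:|\ell_i-\mu_0'z_i|\le\Lambda^{-1/2}\}.
\]
Given $(\gamma,\mu_0)$, define a law $P^\circ$ for $x^\circ=(x_1,\dots,x_{n_0})$ as follows. It
uses $p_i$ in the rounds of $\cG$, and the probability of the parameter $(\gamma\mu_0,\gamma)$ in
the other rounds. Each of the other rounds has $y_i^2\ge1/(C\Lambda)$, so their expected number
is at most $C\Lambda^2$. Each adds at most $C\Lambda^{-2}$ to the Kullback--Leibler divergence of
the law of $x^\circ$ under $Q_\theta$ from $P^\circ$. The average of this divergence is at least
the conditional mutual information $I(\mu;x^\circ\mid\gamma,\mu_0)$. Thus
\begin{align*}
E\sum_{i\in\cG}D_i+C&\ge I(\mu;x^\circ\mid\gamma,\mu_0)
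\ge I(\mu;x^\circ\mid\gamma)-O(\log\Lambda)\\
&\ge\tfrac k2\log(n_0/\Lambda)-O(\log\Lambda)=\tfrac k2\Lambda-O(\log\Lambda).
\end{align*}
The second step holds because $\mu_0$ takes $O(\Lambda^k)$ values. For the third, the
differential entropy of $\mu$ given $\gamma$ is a finite constant. Given $x^\circ$ as well, it is
at most $\frac k2\log(C\,E|\tilde\mu-\mu|^2)$, since Gaussian laws maximize entropy for a given
second moment \cite{cover-thomas}.

Comparison with \eqref{eq:ED} shows that $E\sum_{i\notin\cG}y_i^2=O(\log\Lambda)$ and
$\log W=\frac k2\Lambda+O(\log\Lambda)$. It also shows that the non-negative variable
$\log W-u_N(\theta)$ has mean $O(\log\Lambda)$. Moreover
$u_N(\theta)-\sum D_i=\sum y_i(x_i-\hat p_i)$ has second moment $O(\Lambda)$. Hence
$\sum D_i=(k/2+o_P(1))\Lambda$.

\medskip\noindent{\it The information matrix.}
On $\cG$ we have $y_i=o(1)$, so $2D_i=(1+o(1))w_iy_i^2$ there. Therefore
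\begin{equation}
\label{eq:info1}
\sum w_iy_i^2=(k+o_P(1))\Lambda .
\end{equation}
The Cauchy--Schwarz inequality, applied separately to $i\le n_0$ and $i>n_0$, gives
\begin{equation}
\label{eq:info2}
\sum w_iy_iz_i=O_P\big(\sqrt{n_0\Lambda}+\sqrt{N\log\Lambda}\big)=o_P(\sqrt{N\Lambda}).
\end{equation}
Finally $|w_i-v(\tilde\mu'z_i)|\le C|y_i|+|\tilde\mu-\mu|$. By the choice of the design and the
continuity of $J$, the matrix $H=\sum w_iz_iz_i'$ satisfies
\begin{equation}
\label{eq:info3}
\det H=(1+o_P(1))N^kJ(\mu)^2 .
\end{equation}
Since $H\preceq NI$, this also gives $H^{-1}=O_P(1/N)$.

\medskip\noindent{\it Laplace approximation.}
For $q=(s,t)\in\bbR\times\bbR^k$ put
\[
h(q)=\frac{s\theta}{\sqrt{k\Lambda}}+(H^{-1/2}t,0),\qquad f(q)=u_N(\theta+h(q))-u_N(\theta).
\]
Then $h(q)'c_i=q'e_i$, where $e_i=(y_i/\sqrt{k\Lambda},H^{-1/2}z_i)$. We have
$\max_i|e_i|=o_P(1)$, and $\sum w_ie_ie_i'=I+o_P(1)$ by \eqref{eq:info1} and \eqref{eq:info2}.
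The gradient $g=\sum e_i(x_i-\hat p_i)$ of $f$ at $0$ is $O_P(1)$, because
$\sum z_i(x_i-\hat p_i)=O_P(\sqrt N)$. By \eqref{eq:taylor} and \eqref{eq:quad},
\[
f(q)=g'q-|q|^2/2+o_P(1)
\]
uniformly on compact sets. For any fixed $r>0$, concavity then gives
$f(g+q)\le f(g)-r|q|/3$ for all $|q|\ge r$, with probability tending to one. Consequently
$\int e^{f(q)}dq=(1+o_P(1))(2\pi)^{d/2}e^{f(g)}$. Also $\theta+h(g)\in\Theta_1$ with probability
tending to one. The Jacobian of $h$ is $\gamma/\sqrt{k\Lambda\det H}$, so by \eqref{eq:info3}
\[
\frac{\max_{\Theta_1}\cK_N^\vartheta}{\int_{\Theta_1}\cK_N^\vartheta d\vartheta}
\ge(1-o_P(1))\frac{\sqrt{k\Lambda\det H}}{(2\pi)^{d/2}\gamma}=(1-o_P(1))A_Nj(\theta).
\]
Substitute this into \eqref{eq:shtarkov} and apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For large $N$ we have $\Theta\subset\Omega$. Proposition \ref{prop:upper} gives
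$\limsup W_N(\Theta)/A_N\le(1+\eta)m$, and $m\to\int_\Theta j$ as $\eta\downarrow0$. If
$\int_\Theta j>0$, apply Proposition \ref{prop:lower} to
$\Theta_1=\Theta\cap\{\gamma\ge\epsilon\}$ and let $\epsilon\downarrow0$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Platt scaling}

Let $Z=\{1\}$, which is the model of Strategy 2 in \cite{kltt}. Write $W_N[\beta_0,\beta_1]$ for
the minimax capital when $\tau\in\bbR$ is unrestricted and $\beta_0\le\beta\le\beta_1$.

\begin{corollary}
\label{cor:platt}
For real numbers $\beta_0<1\le\beta_1$,
\[
W_N[\beta_0,\beta_1]\sim\frac{1-\beta_0}{2}\sqrt{N\log N}.
\]
\end{corollary}

\begin{proof}
Here $A_N=\sqrt{N\log N}/(2\pi)$, and $\int j\,d\tau=\int\sqrt{v(\mu)}\,d\mu=\pi$ for every
$\gamma>0$. Hence $m=\pi\{(1+\eta)(1-\beta_0)+\eta\}$, and Proposition \ref{prop:upper} gives the
upper bound for $|\tau|\le\Lambda^2$. If $\tau>\Lambda^2$, replace it by $\Lambda^2$. This raises
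the factors of $\cK_N^\theta$ with $x_i=0$. Since $|\ell_i|\le2\Lambda$, it divides each other
factor by at most $1+e^{-\Lambda^2+C\Lambda}$. So the capital falls by at most a factor $1+o(1)$.
The case $\tau<-\Lambda^2$ is symmetric. The lower bound follows from Proposition
\ref{prop:lower} applied to increasing rectangles.
\end{proof}

Apart from truncation, the main prior $\phi$ makes $\beta$ uniform on $[\beta_0,1]$ and gives
the fixed point $\sigma(\mu)$ an independent arcsine law. When only slopes of at least one are
allowed, the value is elementary.

\begin{proposition}
\label{prop:two}
$W_N[1,\beta_1]=2$ for all $N\ge1$ and $\beta_1\ge1$.
\end{proposition}

\begin{proof}
Reality can choose $x_1$ with forecast probability at most $1/2$ and repeat it. With $\beta=1$
and $\tau$ large of the matching sign, the capital comes arbitrarily close to $2$ or exceeds it.

Conversely, let Forecaster use $\ell_1=0$ and $\ell_n=(2x_{n-1}-1)B$ with $B>0$. For $n\ge2$ and
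$\beta\ge1$, round $n$ multiplies the capital by at most $(1+e^{-B})e^{\tau(x_n-x_{n-1})}$. By
induction $\cK_n^\theta\le2\sigma((2x_n-1)\tau)(1+e^{-B})^{n-1}$. Let $B\to\infty$.
\end{proof}

\subsection{Pooling the forecast with a logistic regression}

Let $S\subset\bbR^k$ be compact and convex with non-empty interior, and let
$\Theta=\{(\gamma\mu,\gamma):\mu\in S,\ 0\le\gamma\le1\}$. Skeptic then uses the logarithmic pool
$\hat\ell_n=(1-\gamma)\ell_n+\gamma\mu'z_n$ of the forecast and an ordinary logistic regression.
Since $\int_\Theta j=k^{-1}\int_SJ$, Theorem \ref{thm:main} gives
\[
W_N(\Theta)\sim\sqrt{\frac{\log N}{2\pi k}}\ \Big(\frac{N}{2\pi}\Big)^{k/2}\int_SJ(\mu)\,d\mu .
\]
Without the first factor this has the form of Rissanen's formula \cite{rissanen96} for the
regression alone. The pooling weight adds only that factor.

\section{Summary and discussion}
\label{sec:summary}

We found the minimax capital of the hindsight logistic strategy, including its constant, when the
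forecast is one of the regressors. A good Forecaster has to track the fixed point of the most
profitable correction. The information along the ray through that correction is then about twice
his log regret, namely $k\log N$, and this explains the term $\frac12\log\log N$. The other
eigenvalues of the information matrix have order $N$. So the paths that determine the minimax
value violate the bounded eigenvalue ratio assumed in the strong laws of \cite{kltt}.

The threshold $\beta=1$ for monotonicity of the betting ratio in \cite{kltt} is also the
threshold for contributing to the minimax value. Every forecaster can be made to look
overconfident, whereas protection against underconfidence is asymptotically free. Our strategy
is designed for the worst case and its error terms decay very slowly, so we do not propose it
for practical forecasting.

Several questions remain. The strategy uses the horizon $N$, and we do not know the exact price
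of not knowing it. For $\Theta\subset\{\beta\ge1\}$ and general $Z$, Proposition
\ref{prop:upper} bounds the value but does not determine its order. Finally, Reality sees $p_n$
before she moves. The expected regret of a randomizing Forecaster whose draw is hidden from her
may have different lower order terms.

\begin{thebibliography}{99}

\bibitem{bach}
F.~Bach.
\newblock Self-concordant analysis for logistic regression.
\newblock {\em Electron. J. Stat.}, 4:384--414, 2010.

\bibitem{chernoff}
H.~Chernoff.
\newblock Locally optimal designs for estimating parameters.
\newblock {\em Ann. Math. Statist.}, 24:586--602, 1953.

\bibitem{ckzv}
A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, and V.~Vovk.
\newblock Supermartingales in prediction with expert advice.
\newblock {\em Theoret. Comput. Sci.}, 411:2647--2669, 2010.

\bibitem{cover-thomas}
T.~M. Cover and J.~A. Thomas.
\newblock {\em Elements of Information Theory}.
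\newblock Wiley, second edition, 2006.

\bibitem{farina-perdomo}
G.~Farina and J.~C. Perdomo.
\newblock An efficient black-box reduction from online learning to multicalibration, and a new
route to $\Phi$-regret minimization.
\newblock arXiv:2604.19592, 2026.

\bibitem{gupta-ramdas}
C.~Gupta and A.~Ramdas.
\newblock Online Platt scaling with calibeating.
\newblock In {\em Proceedings of ICML}, 2023. arXiv:2305.00070.

\bibitem{jss}
P.~Jacquet, G.~Shamir, and W.~Szpankowski.
\newblock Precise minimax regret for logistic regression with categorical feature values.
\newblock In {\em Proceedings of ALT}, PMLR 132:755--771, 2021.

\bibitem{ji-gu}
K.~Ji and Q.~Gu.
\newblock A matching lower bound for online smooth calibration.
\newblock arXiv:2611.16097, 2026.

\bibitem{kltt}
M.~Kumon, J.~Li, A.~Takemura, and K.~Takeuchi.
\newblock Bayesian logistic betting strategy against probability forecasting.
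\newblock arXiv:1204.3496, 2012.

\bibitem{lai-robbins}
T.~L. Lai and H.~Robbins.
\newblock Adaptive design and stochastic approximation.
\newblock {\em Ann. Statist.}, 7:1196--1221, 1979.

\bibitem{lai-wei}
T.~L. Lai and C.~Z. Wei.
\newblock Least squares estimates in stochastic regression models with applications to
identification and control of dynamic systems.
\newblock {\em Ann. Statist.}, 10:154--166, 1982.

\bibitem{platt}
J.~Platt.
\newblock Probabilistic outputs for support vector machines and comparisons to regularized
likelihood methods.
\newblock In {\em Advances in Large Margin Classifiers}, pages 61--74. MIT Press, 1999.

\bibitem{qiao-zheng}
M.~Qiao and L.~Zheng.
\newblock On the distance from calibration in sequential prediction.
\newblock In {\em Proceedings of COLT}, 2024.

\bibitem{rissanen84}
J.~Rissanen.
\newblock Universal coding, information, prediction, and estimation.
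\newblock {\em IEEE Trans. Inform. Theory}, 30:629--636, 1984.

\bibitem{rissanen96}
J.~Rissanen.
\newblock Fisher information and stochastic complexity.
\newblock {\em IEEE Trans. Inform. Theory}, 42:40--47, 1996.

\bibitem{robbins}
H.~Robbins.
\newblock Statistical methods related to the law of the iterated logarithm.
\newblock {\em Ann. Math. Statist.}, 41:1397--1409, 1970.

\bibitem{shafer-vovk}
G.~Shafer and V.~Vovk.
\newblock {\em Probability and Finance: It's Only a Game!}
\newblock Wiley, 2001.

\bibitem{shtarkov}
Yu.~M. Shtarkov.
\newblock Universal sequential coding of single messages.
\newblock {\em Problems Inform. Transmission}, 23:175--186, 1987.

\bibitem{vovk07}
V.~Vovk.
\newblock Defensive forecasting for optimal prediction with expert advice.
\newblock arXiv:0708.1503, 2007.

\bibitem{vovk09}
V.~Vovk.
\newblock Merging of opinions in game-theoretic probability.
\newblock {\em Ann. Inst. Statist. Math.}, 61:969--993, 2009.

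\bibitem{vts}
V.~Vovk, A.~Takemura, and G.~Shafer.
\newblock Defensive forecasting.
\newblock In {\em Proceedings of AISTATS}, pages 365--372, 2005.

\bibitem{xie-barron}
Q.~Xie and A.~R. Barron.
\newblock Asymptotic minimax regret for data compression, gambling, and prediction.
\newblock {\em IEEE Trans. Inform. Theory}, 46:431--445, 2000.

\end{thebibliography}

\end{document}
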